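\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\ER}{Erd\H{o}s--R\'enyi\xspace}
\newcommand{\fr}{Fr\'echet\xspace}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Gk}{G^{(k)}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}
\newenvironment{pf}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{On the Spurious Edges of the \fr\\ Mean and Median of Unlabeled Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Spurious Edges of the Mean and Median of Unlabeled Graphs}
\institute{}
\maketitle

\begin{abstract}
When graphs come without a node correspondence, their \fr mean and median are defined with the graph edit distance. We determine what these averages inherit from a template graph that is observed through random edge flips. For every template, and constant noise, we prove that the alignment turns the entire conditional entropy of the node correspondence into spurious fit, at an explicit rate. This yields a sharp threshold for the bias of the mean and median. For templates with maximum degree $n^{o(1)}$, we compute the number of edges of the mean and median by a tree-packing formula, down to noise levels $p\gg 1/n$. In particular, the average of a large sample of unlabeled \ER graphs, which would be empty if the labels were known, has $(1+o(1))\,n\log n/[(1-2p)\log\frac{1-p}{p}]$ edges. Finally, with no common template at all, we show that the average of a noisy sample is far from every highly symmetric graph.
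\end{abstract}

\section{Introduction}
Let $\cG$ be the set of simple graphs on $\{1,\ldots,n\}$. We compare two graphs with the edit distance $d$: the least number of edges that must be added or removed to make them isomorphic.

\begin{definition}
The sample \fr functions of $G^{(1)},\ldots,G^{(N)}\in\cG$ are
\begin{equation}
\hF_q(B)=\frac1N\sum_{k=1}^N d^q(B,\Gk),\qquad B\in\cG,\quad q\in\{1,2\}.
\end{equation}
A minimizer of $\hF_2$ is a sample \fr mean, and a minimizer of $\hF_1$ is a sample \fr median. The symbol $\hG$ stands for any minimizer of either function.
\end{definition}

This median is the generalized median graph of pattern recognition \cite{jiang01}, and averages modulo relabeling are the basis of the statistics of unlabeled networks \cite{jain16,kolaczyk20}.

Ferguson and Meyer \cite{ferguson21} ask which structural properties pass from a sample to its mean or median. They bound the number of edges from above, for the Hamming distance and for a spectral pseudometric. Their question is motivated by the models of \cite{banks98,lunagomez21}, in which a population consists of random perturbations of a central graph. When the labels are known, the majority rule recovers that graph (see \cite{meyer22}). When they are not, each observation is relabeled to resemble the candidate average, and noise can be made to look like structure. In microscopy this danger is known as ``Einstein from noise'' \cite{henderson13}.

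\subsection{Our main contributions}
We measure this effect to first order. Suppose that each $\Gk$ is obtained by flipping every pair of a template $T$ with probability $p$. Let $S_p(T)$ be the entropy of the node correspondence for an observer who knows $T$ and sees one shuffled noisy copy. We prove three results.

Theorem~\ref{thm1} holds for \emph{every} template. The average fits the sample better than the correctly labeled template does, by $S_p(T)/\log\frac{1-p}{p}$ pairs per graph, and it has no such entropy left itself. It follows that the noise level at which $S_p(T)$ becomes of order $n\log n$ is exactly the level at which the bias does.

Theorem~\ref{thm2} gives the asymptotic number of edges of the average when $T$ has maximum degree $n^{o(1)}$, for sparse and for dense samples. The excess over $T$ is the number of edges that $T$ lacks in order to contain a prescribed number of edge-disjoint spanning trees.

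Theorem~\ref{thm3} allows a different and arbitrary template for each observation. It shows that large symmetry groups, even approximate ones, are never passed on to the average.

The closest earlier results are the following. The authors of \cite{devilliers17} prove that \fr means in quotients of Hilbert spaces are biased, and find the asymptotic bias when the noise level tends to infinity. In \cite{josephs21}, a random template is recovered from unlabeled copies when the noise is small enough for exact matching. For a pair of \ER graphs, the threshold for matching is found in \cite{wu22} when the graphs are correlated, and the best overlap is found in \cite{du23} when they are independent. The authors of \cite{lee25} use a density decomposition, related to the maximization in (\ref{Phi}) below, to determine which part of a known planted subgraph can be located. To our knowledge, the number of edges of the edit distance median was not known even for \ER samples.

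\section{Preliminary and Notations}
Let $M=\binom n2$. We identify a graph $A$ with its set of edges, and with its indicator vector in $\{0,1\}^M$. We write $e(A)$ or $|A|$ for its number of edges, $\nu(A)$ for its number of connected components (isolated vertices included), and $A\oplus B$ for the symmetric difference. A permutation $\pi$ acts by $\pi A=\{\pi(u)\pi(v):uv\in A\}$. Logarithms are natural, and $\KL$ is the Kullback--Leibler divergence.

All limits are taken as $n\to\infty$. A statement about $\hG$ with an error $o(x_n)$ means that, for each $\varepsilon>0$, with probability tending to one, the error is at most $\varepsilon x_n$ for all means and medians.

\subsection{Distances between graphs}
\begin{definition}
The Hamming distance and the edit distance are
\[
d_H(A,B)=|A\oplus B|,\qquad d(A,B)=\min_\pi d_H(\pi A,B).
\]
\end{definition}
Relabeling the sample does not change $\hF_q$. We may therefore keep the true labels in the analysis, although $\hG$ makes no use of them.

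\subsection{Noisy copies and the entropy of the node correspondence}
For $0<p<1/2$, we set
\begin{equation}
\beta=\log\frac{1-p}{p},\qquad \kappa=(1-2p)\beta,\qquad L=\frac{\log n}{\kappa}.
\end{equation}
\begin{definition}
A noisy copy of $T$ is a graph $T\oplus\eta$, where $\eta$ is an \ER graph $G(n,p)$. Its law is $Q_T(G)=(1-p)^M\ee^{-\beta d_H(T,G)}$.
\end{definition}
\begin{definition}
Let $\Pi$ be a uniform permutation and let $G$ be a noisy copy of $\Pi T$. The alignment entropy $S_p(T)$ is the conditional entropy of $\Pi$ given $G$.
\end{definition}
In this definition, the law of $G$ and the posterior law of $\Pi$ are
\[
P_T(G)=\frac1{n!}\sum_\pi Q_{\pi T}(G),\qquad \mu^T_G(\pi)=\frac{Q_{\pi T}(G)}{n!\,P_T(G)}.
\]
For a set $D$ of pairs, let $s_\eta(D)=\sum_{f\in D}(2\eta_f-1)$. For every graph $B$,
\begin{equation}
d_H(T,T\oplus\eta)-d_H(B,T\oplus\eta)=s_\eta(B\oplus T).\label{score}
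\end{equation}
Hence, if $G=\Pi(T\oplus\eta)$, then $\mu_G^T(\Pi)=1/Z_T(\eta)$, where
\begin{equation}
Z_T(\eta)=\sum_\pi \ee^{\beta s_\eta(\pi T\oplus T)}=\frac{n!\,P_T(T\oplus\eta)}{Q_T(T\oplus\eta)},
\quad\text{and so}\quad S_p(T)=\E\log Z_T(\eta).\label{Z}
\end{equation}
We have $\log|\Aut T|\le S_p(T)\le\log n!$. Since $Z_T$ increases with $\eta$, the entropy $S_p(T)$ is nondecreasing in $p$.

\section{Main Results}
The templates may depend on $n$ in any way. Our first result makes no assumption on their structure.

\begin{theorem}\label{thm1}
Fix $0<p<p'<1/2$, and let $\beta'=\log\frac{1-p'}{p'}$. Let $G^{(1)},\ldots,G^{(N)}$ be independent noisy copies, at level $p$, of any graph $T$, with $N/\log n\to\infty$. Then
\begin{gather}
\hF_1(\hG)=pM-\frac{S_p(T)}{\beta}+o(n\log n),\label{fit}\\
S_p(\hG)=o(n\log n),\label{rigid}\\
\frac{S_p(T)}{\kappa}-o(n\log n)\;\le\; d(\hG,T)\;\le\;\frac{1-p}{(p'-p)\beta'}\,S_{p'}(T)+o(n\log n).\label{bias}
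\end{gather}
\end{theorem}
The proof is completed in Subsection~\ref{sec-thm1}.

\begin{remark}
With the same sample and known labels, the majority rule returns $T$ exactly, with probability tending to one, and the average distance to the sample is $pM+o(n\log n)$. The bias in (\ref{bias}) is thus due to the alignment alone, and no increase of the sample size removes it. It also affects dense templates: for a complete bipartite graph, $\log|\Aut T|=(1-o(1))n\log n$, so that $d(\hG,T)\ge(1-o(1))nL$.
\end{remark}

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{thm1}, $e(\hG)\ge(1-o(1))nL$. Moreover, let $p_c$ be the supremum of the levels $p<1/2$ with $S_p(T)=o(n\log n)$, or $0$ if there is none. If $p<p_c$, then $d(\hG,T)=o(n\log n)$. If $p>p_c$, then $d(\hG,T)$ is of order $n\log n$ along a subsequence.
\end{corollary}
\begin{pf}{Corollary~\ref{cor1}}
Lemma~\ref{lipschitz} below gives $\kappa\,e(\hG)\ge S_p(\emptyset)-S_p(\hG)$. Since $S_p(\emptyset)=\log n!$, the first claim follows from (\ref{rigid}). The others follow from (\ref{bias}), taking $p'<p_c$ when $p<p_c$.
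\end{pf}

We next count the edges, and we allow $p\to0$, so that the sample may be sparse. Define
\begin{equation}
\Phi(T)=\max_{J\subseteq T}\big\{L\,\nu(J)-e(T\setminus J)\big\},\label{Phi}
\end{equation}
where $J$ runs over the spanning subgraphs of $T$.

\begin{theorem}\label{thm2}
Suppose that $np\to\infty$ and $p\le p_0$, for a fixed $p_0<1/2$. Let $G^{(1)},\ldots,G^{(N)}$ be independent noisy copies of a graph $T$ with maximum degree at most $n^{o(1)}$, with $N/L\to\infty$. Then
\begin{equation}
e(\hG)=e(T)+\Phi(T)+o(nL),\label{edges}
\end{equation}
and $\hG$ contains a copy of a subgraph $J\subseteq T$ that attains the maximum in (\ref{Phi}) up to $o(nL)$. If $p$ is fixed, then also $S_p(T)=\kappa\,\Phi(T)+o(n\log n)$.
\end{theorem}
The proof is given in Subsection~\ref{sec-thm2}.

\begin{remark}
When $L$ is an integer, the matroid union theorem \cite{schrijver03} identifies $\Phi(T)-L$ as the least number of edges, parallel edges allowed, that one must add to $T$ to obtain $L$ edge-disjoint spanning trees. By (\ref{edges}), the average has as many edges as this completion, up to $o(nL)$.
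\end{remark}

For sufficiently sparse templates, the edge density of the average is dictated by the noise alone.

\begin{corollary}\label{cor2}
In the setting of Theorem~\ref{thm2}, suppose that $T$ is a union of at most $L$ forests. Then
\[
e(\hG)=(1+o(1))\,\frac{n\log n}{(1-2p)\log\frac{1-p}{p}}.
\]
This applies to samples from $G(n,p)$. For $p=n^{-\alpha}$ with $0<\alpha<1$, and any $N\to\infty$, it gives $e(\hG)=(1+o(1))\,n/\alpha$.
\end{corollary}
\begin{pf}{Corollary~\ref{cor2}}
Every $J\subseteq T$ satisfies $e(J)\le L(n-\nu(J))$. The empty graph therefore attains the maximum in (\ref{Phi}), and $e(T)+\Phi(T)=nL$.
\end{pf}

Finally, we drop the assumption of a common template.

\begin{theorem}\label{thm3}
Fix $0<p<1/2$ and let $N\to\infty$. Let $G^{(1)},\ldots,G^{(N)}$ be independent noisy copies of arbitrary graphs $T^{(1)},\ldots,T^{(N)}$. Then, uniformly over all $A\in\cG$ and $r\ge0$,
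\begin{equation}
\#\{\sigma: d_H(\sigma A,\hG)\le r\}\le\exp\big(\beta r+o(n\log n)\big).\label{symm}
\end{equation}
In particular, $d(A,\hG)\ge\beta^{-1}\log|\Aut A|-o(n\log n)$ for every graph $A$.
\end{theorem}
The proof is given in Subsection~\ref{sec-thm3}.

\section{Proofs of the main results}
A short argument shows that the spurious fit cannot exceed $S_p(T)/\beta$ (Subsection~\ref{sec-upper}). The main difficulty is to attain this value with a single graph, chosen before the noise is seen, when nothing is known about $T$. Subsection~\ref{sec-conv} contains the construction, which serves in all three theorems.

We always assume that $np\to\infty$ and $p\le p_0$, so that $1\le L\le C\log n$ and $\log n\le\beta L\le C\log n$. We say that the \emph{noise is constant} if $p$ stays in a compact subinterval of $(0,1/2)$. Positive constants $c,C$ depend only on $p_0$, or on that subinterval, and $n$ is large.

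We use the inequalities of Hoeffding, McDiarmid and Efron--Stein, and Talagrand's convex concentration inequality \cite{boucheron13}. We need the latter in the following form: if $\varphi$ is convex and $\ell$-Lipschitz on $[0,1]^M$ for the Euclidean norm, then
\begin{equation}
\E\,\ee^{\lambda(\varphi(\eta)-\E\varphi(\eta))}\le \ee^{C\lambda^2\ell^2}\quad\text{for all real }\lambda.\label{talagrand}
\end{equation}

\subsection{The reduction to a population problem}
For noisy copies $\Gk=T\oplus\eta_k$, we define the \emph{gain} of a graph $B$, its expectation and its sample mean by
\[
g_B(\eta)=\max_\pi s_\eta(\pi B\oplus T),\qquad \gamma(B)=\E\, g_B(\eta),\qquad \hg(B)=\frac1N\sum_k g_B(\eta_k).
\]
By (\ref{score}), $g_B(\eta)=e(\eta)-d(B,T\oplus\eta)$. Let $\gamma^*=\max_B\gamma(B)$, and note that $\gamma^*\ge\gamma(T)\ge0$. With $\psi(x)=\log(p\ee^x+(1-p)\ee^{-x})$, we have
\begin{equation}
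\E\,\ee^{x s_\eta(D)}=\ee^{\psi(x)|D|},\qquad \psi(\beta/2)=-\log\cosh(\beta/2)\le-c_0\beta,\label{mgf}
\end{equation}
for a constant $c_0>0$. A bar denotes an average over $k=1,\ldots,N$.

\begin{lemma}\label{local}
Suppose that $N/L\to\infty$. Then $\hg(\hG)\ge\gamma^*-o(nL)$. Moreover, let $\pi_k$ align $\hG$ optimally with $\Gk$, and let $D_k=\pi_k\hG\oplus T$. There is a constant $C_0$ such that $d(\hG,T)\le\overline{|D_k|}\le C_0nL$ with probability tending to one.
\end{lemma}
\begin{pf}{Lemma~\ref{local}}
Let $\gamma(B^*)=\gamma^*$. The variables $Y_k=d(B^*,\Gk)$ have mean $y=pM-\gamma^*$, and variance at most $pM$ by Efron--Stein. If $\hG$ minimizes $\hF_q$, then
\[
\hF_1(\hG)\le\hF_q(\hG)^{1/q}\le\hF_q(B^*)^{1/q}\le y+\Big(\overline{(Y_k-y)^2}\Big)^{1/2}.
\]
Since $\sqrt p\,\kappa\le1$, we have $\sqrt{pM}=o(nL)$. By Markov's inequality, the last term is $o(nL)$, and likewise $\overline{e(\eta_k)}=pM+o(nL)$. This proves the first claim.

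At most $M^r\le(n^2/2)^r$ isomorphism classes lie at distance $r$ from $T$. Summing over the classes $B$ and using (\ref{mgf}), we get
\[
\E\sum_B n^{-2d(B,T)}\prod_{k=1}^N\sum_\pi\exp\Big(\tfrac\beta2 s_{\eta_k}(\pi B\oplus T)+c_0\beta|\pi B\oplus T|\Big)\le2(n!)^N.
\]
With probability tending to one, the sum is at most $n^{nN}$, and then
\[
\tfrac\beta2\,\hg(\hG)+c_0\beta\,\overline{|D_k|}\le n\log n+\frac{2\log n}{N}\,d(\hG,T).
\]
Now $d(\hG,T)\le\overline{|D_k|}$, $(\log n)/N=o(\beta)$, and $\hg(\hG)\ge-o(nL)$. The second claim follows.
\end{pf}

Let $\cB=\{B:d_H(B,T)\le C_0nL\}$. By Lemma~\ref{local} we may relabel $\hG$ so that $\hG\in\cB$. When $N/L\to\infty$,
\begin{equation}
\log|\cB|\le CnL\log n=o(Nn\log n).\label{ball}
\end{equation}

Assume for the rest of this subsection that the noise is constant. Call a set of pairs \emph{short} if it has at most $Kn\log n$ elements, and \emph{long} otherwise. For two graphs $B$ and $T$, let $W_{B,T}$ be the sum of $\ee^{\beta s_\eta(\pi B\oplus T)/2}$ over the $\pi$ for which $\pi B\oplus T$ is long. By (\ref{mgf}), $\E W_{B,T}\le n!\,\ee^{-c_0\beta Kn\log n}$. We fix the constant $K$ so large that $K\log n\ge C_0L$ and
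\begin{equation}
\E W_{B,T}\le\min\{1/M,\ \ee^{-\beta C_0nL}\}.\label{long}
\end{equation}

\begin{lemma}\label{uniform}
If the noise is constant and $N/\log n\to\infty$, then $\hg(\hG)$ and $\gamma(\hG)$ are both equal to $\gamma^*+o(n\log n)$.
\end{lemma}
\begin{pf}{Lemma~\ref{uniform}}
Fix $B\in\cB$, and let $g^0\le g_B$ be the maximum that defines $g_B$, restricted to the short sets. Then $g^0\ge-C_0nL$, so
\[
\E\,\ee^{\beta(g_B-g^0)/2}\le1+\ee^{\beta C_0nL/2}\,\E W_{B,T}\le2.
\]
The function $g^0$ is convex and $2\sqrt{Kn\log n}$-Lipschitz, and $\E g^0\le\gamma(B)$. By Cauchy--Schwarz and (\ref{talagrand}),
\[
\E\,\ee^{\lambda(g_B-\gamma(B))}\le\sqrt2\,\ee^{C\lambda^2n\log n},\qquad0\le\lambda\le\beta/4.
\]
For small fixed $\varepsilon$, the event $\hg(B)>\gamma(B)+\varepsilon n\log n$ thus has probability at most $\exp(-c\varepsilon^2Nn\log n)$. A union bound, using (\ref{ball}), gives $\hg(\hG)\le\gamma(\hG)+o(n\log n)$. We conclude with Lemma~\ref{local} and $\gamma(\hG)\le\gamma^*$.
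\end{pf}

\subsection{The upper bound on the gain}\label{sec-upper}
\begin{lemma}\label{converse}
If the noise is constant, then for all graphs $T$ and $B$,
\[
\beta\gamma(B)\le S_p(T)-c\,\frac{S_p(B)^2}{n\log n}+1.
\]
\end{lemma}
\begin{remark}
If the relabelings of $B$ are viewed as a codebook, the leading term is Shannon's lower bound in rate distortion theory \cite{cover06}. We obtain the correction from a moment of the posterior, in the manner of Arimoto's strong converse \cite{arimoto73}.
\end{remark}
\begin{pf}{Lemma~\ref{converse}}
For $G=T\oplus\eta$, we have $\ee^{\beta g_B(\eta)}=\max_\pi Q_{\pi B}(G)/Q_T(G)$. By (\ref{Z}),
\[
\beta\gamma(B)-S_p(T)=\E_{G\sim Q_T}\log\frac{\max_\pi Q_{\pi B}(G)}{n!\,P_T(G)}.
\]
The ratio is invariant under relabeling of $G$, so we may draw $G$ from $P_T$. By Jensen's inequality, the right side is at most $\log\omega$, where
\[
\omega=\frac1{n!}\sum_G\max_\pi Q_{\pi B}(G)=\sum_GP_B(G)\max_\pi\mu^B_G(\pi).
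\]
For $0\le\lambda\le1$, Jensen's inequality also gives
\[
\omega^{1+\lambda}\le\sum_GP_B(G)\sum_\pi\mu_G^B(\pi)^{1+\lambda}=\E\,Z_B(\eta)^{-\lambda}.
\]
Let $Z^0$ be the part of $Z_B$ that comes from the short sets $\pi B\oplus B$. Then $1\le Z^0\le Z_B\le Z^0+W_{B,B}^2$. Since $\log(1+x^2)\le x$ for $x\ge0$, (\ref{long}) yields $\E\log Z^0\ge S_p(B)-1$. The function $\log Z^0$ is convex and $2\beta\sqrt{Kn\log n}$-Lipschitz. By (\ref{talagrand}), for a constant $C\ge1$,
\[
(1+\lambda)\log\omega\le-\lambda(S_p(B)-1)+C\lambda^2n\log n.
\]
We take $\lambda=S_p(B)/(2Cn\log n)$.
\end{pf}

The next lemma shows that one edit changes the entropy by at most $\kappa$.
\begin{lemma}\label{lipschitz}
For all graphs $A$ and $B$, $|S_p(A)-S_p(B)|\le\kappa\,d(A,B)$.
\end{lemma}
\begin{pf}{Lemma~\ref{lipschitz}}
Relabel $B$ so that $d_H(A,B)=d(A,B)$. Then $\KL(Q_B\|Q_A)=\kappa\,d(A,B)$. By invariance under relabeling, $\E_{Q_B}\log(P_B/P_A)=\KL(P_B\|P_A)\ge0$. Using (\ref{Z}) twice,
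\begin{align*}
\log n!-S_p(B)&=\KL(Q_B\|P_B)\le\KL(Q_B\|P_A)\\
&=\kappa\,d(A,B)+\log n!-\E_{G\sim Q_B}\log Z_A(G\oplus A).
\end{align*}
Under $Q_B$, the coordinates of $G\oplus A$ are independent, with means at least $p$. Since $Z_A$ is increasing, the last expectation is at least $S_p(A)$. Exchanging $A$ and $B$ completes the proof.
\end{pf}

\subsection{The conversion of entropy into edges}\label{sec-conv}
In this subsection the noise is constant, and $\delta>0$ is small and fixed. The constants $c$, $C$ and those in $O(\delta)$ do not depend on $\delta$.

A \emph{mask} is a map $\Xi$ from the pairs to $\{0,1,*\}$. A graph $G$ \emph{agrees} with $\Xi$ if $G_f=\Xi_f$ whenever $\Xi_f\ne*$. A \emph{random mask} has independent entries, equal to $0,1,*$ with probabilities $p,p,1-2p$. If we fill in the entries $*$ of a random mask with the values of $T$, we obtain a noisy copy of $T$. The mask isolates the part of the randomness that does not depend on the template.

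Given $\Xi$, a graph $A$ and a permutation $\pi$, we define for $v<u\le y$
\[
w_{u,y}(v)=\begin{cases}\ee^{\beta}&\text{if }\Xi_{\pi(y)\pi(v)}=1-A_{uv},\\ \ee^{-\beta}&\text{otherwise.}\end{cases}
\]
Let $\langle\cdot\rangle$ denote the average over $v<u$. We call the vertex $u$ \emph{good} if $u>\delta n+1$ and
\begin{equation}
|\langle w_{u,u}\rangle-1|\le\delta,\qquad|\langle(w_{u,u}-1)\,w_{u,y}\rangle|\le\delta\quad\text{for all }y>u.\label{good}
\end{equation}
The mask is \emph{regular for $A$} if, for every $\pi$, all but at most $3\delta n$ vertices are good.

\begin{lemma}\label{regular}
There is $c_\delta>0$ such that, for every $A$, a random mask is regular for $A$ with probability at least $1-\ee^{-c_\delta n^2}$.
\end{lemma}
\begin{pf}{Lemma~\ref{regular}}
Fix $\pi$, and reveal the rows $(\Xi_{\pi(u)\pi(v)})_{v<u}$ in the order $u=n,\ldots,1$. Before row $u$ is revealed, all the $w_{u,y}$ with $y>u$ are known. The variables $w_{u,u}(v)$ are then independent and bounded, with mean $p\ee^\beta+(1-p)\ee^{-\beta}=1$. By Hoeffding's inequality, a vertex $u>\delta n+1$ violates (\ref{good}) with conditional probability at most $2n\ee^{-c\delta^3n}$. The probability of more than $\delta n$ violations is thus at most $2^n(2n\ee^{-c\delta^3n})^{\delta n}$. We sum this bound over the $n!$ permutations.
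\end{pf}

We come to the key lemma. Any entropy left in a random alignment can be spent on fitting a set of pairs that was chosen in advance.

\begin{lemma}\label{convert}
Let $h_1,\ldots,h_n\in[0,\log n]$ and $h=\sum_uh_u$. There is a random graph $R$, with $e(R)\le h/\kappa$, whose law depends only on $(h_u)$, $p$ and $\delta$, and which has the following property.

Let $A$ be a graph. Let $(\Xi,G,\Pi)$ be any random triple, independent of $R$, made of a mask, a graph that agrees with it, and a permutation. Let $\cF_u$ be generated by $\Xi,G,\Pi(1),\ldots,\Pi(u)$, and let $\ee^{-X_u}$ be the conditional probability, given $\cF_{u-1}$, of the value taken by $\Pi(u)$. Suppose that $\Xi$ is regular for $A$ with probability at least $1-\delta$, and that
\begin{equation}
\sum_u\E\,(h_u-X_u)_+\le\delta n\log n.\label{flat}
\end{equation}
Then, for $n\ge n_0(\delta)$,
\begin{equation}
\E\,d(A\oplus R,G)\le\E\,d_H(\Pi A,G)-\frac h\beta+C\sqrt\delta\,n\log n.\label{conversion}
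\end{equation}
\end{lemma}
\begin{remark}
We first let the pairs depend on the noise, then show that they are nevertheless almost independent of it. The second step is a soft covering argument in the spirit of \cite{han93}, and the third is Marton's transportation method \cite{marton86}. Vertex by vertex alignments are also used in \cite{du23}, for two independent random graphs.
\end{remark}
\begin{pf}{Lemma~\ref{convert}}
Let $m_u=\lfloor h_u/\kappa\rfloor$ if $u>\delta n+1$, and $m_u=0$ otherwise. Their sum $m$ satisfies $h/\kappa-C\delta n\log n\le m\le h/\kappa$. Consider lists $V=(V_u)_u$, with $V_u=(V_{u,i})_{i\le m_u}\in\{1,\ldots,u-1\}^{m_u}$. Let $R(V)$ be the set of pairs $\{u,V_{u,i}\}$, and let $U=\bigotimes_uU_u$ be the uniform law on lists. We take $R=R(V)$, with $V$ drawn from $U$.

We also define a \emph{tilted} law, with expectation $\widetilde\E$. Compute the weights $w_{u,y}$ with $\pi=\Pi$, and let $\ell_{u,y}=w_{u,y}/\langle w_{u,y}\rangle$, so that $|\log\ell_{u,y}|\le2\beta$. Given $(\Xi,G,\Pi)$, draw the $V_{u,i}$ independently, with $V_{u,i}=v$ with probability $\ell_{u,u}(v)/(u-1)$.

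Suppose that $u$ is good. The first condition in (\ref{good}) says that $w_{u,u}=\ee^\beta$ for a fraction $p+O(\delta)$ of the $v<u$. Hence, conditionally on the triple, the tilted entry $v=V_{u,i}$ has $w_{u,u}(v)=\ee^\beta$ with probability $1-p+O(\delta)$, and
\begin{equation}
\widetilde\E\log\ell_{u,u}(v)=\kappa+O(\delta),\qquad
\widetilde\E\,\ell_{u,y}(v)=\frac{\langle w_{u,u}w_{u,y}\rangle}{\langle w_{u,u}\rangle\langle w_{u,y}\rangle}=1+O(\delta)\label{tilt}
\end{equation}
for all $y>u$. The expected number of vertices that are not good is at most $4\delta n$.

\medskip\noindent\emph{Step 1: the tilted list improves the fit.}
If $w_{u,u}(v)=\ee^\beta$, then $G_{\Pi(u)\Pi(v)}\ne A_{uv}$, and flipping $uv$ in $A$ lowers $d_H(\Pi A,G)$ by one. Any other flip raises it by at most one. The expected number of repeated entries within the lists $V_u$ is at most $\sum_uCm_u^2/(\delta n)=o(n)$. Since $(1-2p)/\kappa=1/\beta$, we obtain
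\begin{equation}
\widetilde\E\,d(A\oplus R(V),G)\le\E\,d_H(\Pi A,G)-\frac h\beta+C\delta n\log n.\label{step1}
\end{equation}

\noindent\emph{Step 2: given $(\Xi,G)$, the tilted list is nearly uniform.}
Let $I$ be the expected divergence from $U$ of the tilted law of $V$ given $(\Xi,G)$. Let $I_u$ be the expected divergence from $U_u$ of the tilted law of $V_u$ given $\cF_{u-1}$. The conditional law of $(V_1,\ldots,V_{u-1})$ given the triple is $\cF_{u-1}$-measurable. These lists are therefore independent of $V_u$ given $\cF_{u-1}$. The chain rule and the convexity of the divergence give $I\le\sum_uI_u$.

Fix $u$ with $m_u>0$. For $y\ge u$, let $\mu_y$ be the mass that the law of $\Pi(u)$ given $\cF_{u-1}$ puts on the vertex $\Pi(y)$, so that $\mu_u=\ee^{-X_u}$. If $u$ were sent to that vertex, then $V_u$ would have density $\Lambda_y=\prod_i\ell_{u,y}(V_{u,i})$ with respect to $U_u$. Hence
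\[
I_u=\widetilde\E\log\sum_{y\ge u}\mu_y\Lambda_y.
\]
We use $\log(a+b)\le(\log a)_++\log(1+b)$ and $\kappa m_u\le h_u$ to get
\[
I_u\le\E(h_u-X_u)_++\widetilde\E\,|\log\Lambda_u-\kappa m_u|+\widetilde\E\log\Big(1+\sum_{y>u}\mu_y\Lambda_y\Big).
\]
Condition on the triple. If $u$ is not good, the last two terms are at most $C\log n$. If $u$ is good, then $\log\Lambda_u$ is a sum of $m_u$ independent bounded terms with mean $\kappa+O(\delta)$, so the middle term is at most $C(\delta\log n+\sqrt{\log n})$. Also, by Jensen's inequality and (\ref{tilt}), the last term is at most $\log(1+(1+C\delta)^{m_u})\le1+C\delta\log n$. Summing over $u$ and using (\ref{flat}), we get $I\le C\delta n\log n$.

\medskip\noindent\emph{Step 3: return to the uniform list.}
Let $\varphi(V,G)=d(A\oplus R(V),G)$, and let $\varphi_U(G)$ be its mean over $V\sim U$. Changing one entry of $V$ changes $\varphi$ by at most two. McDiarmid's inequality gives $\E_U\,\ee^{\lambda(\varphi_U-\varphi)}\le\ee^{\lambda^2m/2}$ for each $G$. By the variational formula for the divergence,
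\[
\lambda\,\widetilde\E(\varphi_U-\varphi)\le I+\lambda^2m/2.
\]
With $\lambda=\sqrt\delta$, this reads $\E\,\varphi_U(G)\le\widetilde\E\varphi+C\sqrt\delta\,n\log n$. Together with (\ref{step1}), it proves (\ref{conversion}).
\end{pf}

\subsection{The mean and median graphs for an arbitrary template}\label{sec-thm1}
The noise is still constant. Let $G$ be the noisy copy of $T$ obtained from a random mask $\Xi$. Given $(\Xi,G)$, draw $\Pi$ from the posterior $\mu^T_G$. Then $\Pi^{-1}G$ again has law $Q_T$ (the Nishimori identity), because for every graph $Y$,
\[
\sum_\pi Q_T(\pi Y)\,\mu^T_{\pi Y}(\pi)=\sum_\pi Q_T(\pi Y)\frac{Q_T(Y)}{n!\,P_T(Y)}=Q_T(Y).
\]
Thus $\eta=T\oplus\Pi^{-1}G$ has law $G(n,p)$. Moreover, $\mu_G^T(\Pi\sigma)$ is proportional to $\ee^{\beta s_\eta(\sigma T\oplus T)}$. Let $Z_u(\eta)$ be the sum of these weights over the $\sigma$ that fix $1,\ldots,u$. For this triple, the variables of Lemma~\ref{convert} are
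\[
X_u=\log\frac{Z_{u-1}(\eta)}{Z_u(\eta)},\qquad\text{with } Z_0=Z_T\text{ and }Z_n=1.
\]
To check (\ref{flat}), we show that these variables concentrate, whatever the template.

\begin{lemma}\label{variance}
For every $T$, $\sum_u\var X_u\le Cn\log n$.
\end{lemma}
\begin{pf}{Lemma~\ref{variance}}
Let $a_u(f)$ be the fraction of the sum $Z_u$ that comes from the $\sigma$ with $f\in\sigma T\oplus T$. Flipping $\eta_f$ multiplies $Z_u$ by $1+(\ee^{\pm2\beta}-1)a_u(f)$, where the sign depends only on $\eta_f$. The logarithm of this factor is an $\ee^{2\beta}$-Lipschitz function of $a_u(f)\in[0,1]$. By Efron--Stein,
\[
\var X_u\le\ee^{4\beta}\,\E\|a_u-a_{u-1}\|_2^2.
\]
Consider the martingale $\overline T_u=\E[\Pi T\mid\cF_u]$, with values in $[0,1]^M$. Its coordinate at the pair $\Pi f$ is $a_u(f)$ if $f\notin T$, and $1-a_u(f)$ if $f\in T$. So $\|a_u-a_{u'}\|_2=\|\overline T_u-\overline T_{u'}\|_2$ for all $u,u'$. Martingale increments are orthogonal and $a_n=0$, whence
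\[
\sum_u\E\|a_u-a_{u-1}\|_2^2=\E\|a_0\|_2^2\le\E\sum_fa_0(f).
\]
The last sum is the weighted mean of $|\sigma T\oplus T|$. Since $Z_T\ge1$, the long sets carry a fraction at most $\min(1,W_{T,T}^2)\le W_{T,T}$ of the weight. By (\ref{long}), the right side is at most $Kn\log n+1$.
\end{pf}

\begin{lemma}\label{value}
If the noise is constant, then $\gamma^*=S_p(T)/\beta+o(n\log n)$, uniformly in $T$.
\end{lemma}
\begin{pf}{Lemma~\ref{value}}
The upper bound is Lemma~\ref{converse}. For the lower bound, let $h_u=\E X_u$. This is a conditional entropy of $\Pi(u)$, so $0\le h_u\le\log n$. Also $\sum_uh_u=S_p(T)$, by (\ref{Z}). By Lemma~\ref{variance} and Cauchy--Schwarz, $\sum_u\E|X_u-h_u|\le Cn\sqrt{\log n}$, which gives (\ref{flat}). By Lemma~\ref{regular}, we may apply Lemma~\ref{convert} with $A=T$. Since $\E\,d_H(\Pi T,G)=pM$, it yields
\[
\E\,\gamma(T\oplus R)\ge S_p(T)/\beta-C\sqrt\delta\,n\log n.
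\]
This holds for every small $\delta$.
\end{pf}

\begin{pf}{Theorem~\ref{thm1}}
By Lemmata~\ref{uniform} and~\ref{value}, both $\hg(\hG)$ and $\gamma(\hG)$ are equal to $S_p(T)/\beta+o(n\log n)$. The first equality gives (\ref{fit}). The second, inserted in Lemma~\ref{converse}, gives (\ref{rigid}). The lower bound in (\ref{bias}) then follows from Lemma~\ref{lipschitz}.

For the upper bound, fix $B$, and let $D=\pi B\oplus T$ attain the maximum $g_B(\eta)$. Add each pair to $\eta$ independently with probability $\theta=(p'-p)/(1-p)$. The resulting graph $\eta'$ has law $G(n,p')$, and
\[
\E[s_{\eta'}(D)\mid\eta]=(1-\theta)s_\eta(D)+\theta|D|.
\]
Since $|D|\ge d(B,T)$, Lemma~\ref{converse} at level $p'$ gives
\[
(1-\theta)\gamma(B)+\theta\,d(B,T)\le\E\,g_B(\eta')\le\frac{S_{p'}(T)+1}{\beta'}.
\]
This holds for every $B$. We apply it to $\hG$, for which $\gamma(\hG)\ge-o(n\log n)$.
\end{pf}

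\subsection{The number of edges of the mean and median graphs}\label{sec-thm2}
We now work under the hypotheses of Theorem~\ref{thm2}, and write $\Phi=\Phi(T)$.

We need two classical facts. A graph $H$ with $v$ vertices is \emph{strongly balanced} if its density $\rho(H)=e(H)/(v-1)$ is at least that of each subgraph with two or more vertices. Such graphs exist with any number of edges between $v-1$ and $\binom v2$ \cite{rucinski86}. If $H$ is fixed and strongly balanced, and $px^{1/\rho(H)}\to\infty$, then with probability tending to one, $G(x,p)$ contains disjoint copies of $H$ that cover all but $o(x)$ vertices \cite[Theorem 4.9]{janson00}.

\begin{lemma}\label{lowerPhi}
We have $\beta\gamma^*\ge\kappa\Phi-o(n\log n)$.
\end{lemma}
\begin{pf}{Lemma~\ref{lowerPhi}}
Let $J$ attain the maximum in (\ref{Phi}), and fix a small $\varepsilon>0$. We permute the small components of $J$, a device also used for graph alignment in \cite{ganassali21}. The components with at most $1/\varepsilon$ vertices fall into at most $b=b(\varepsilon)$ isomorphism classes. The sizes $x_j$ of these classes satisfy $\sum_jx_j\ge\nu(J)-\varepsilon n$. By passing to subsequences, we may assume that the noise is constant or that $p\to0$.

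Suppose that the noise is constant. From $x!\ge n^x\ee^{-n}$, we get
\[
S_p(J)\ge\log|\Aut J|\ge(\nu(J)-\varepsilon n)\log n-bn.
\]
By Lemma~\ref{lipschitz}, $S_p(T)\ge S_p(J)-\kappa\,e(T\setminus J)\ge\kappa\Phi-2\varepsilon n\log n$. Lemma~\ref{value} concludes this case.

Suppose that $p\to0$, so that $L\log(1/p)=(1+o(1))\log n$. Choose corresponding roots in the components of each class. Automorphisms of $J$ permute the roots of each class arbitrarily. Discard the classes with $x_j<\varepsilon n/b$. We claim that, for each remaining size $x$, some graph on $x$ vertices with $(1-O(\varepsilon))Lx$ edges has a copy in $G(x,p)$ with probability tending to one. We may assume that $L$ converges in $[1,\infty]$.

If $L\to\lambda\in(1,\infty)$, then $p=n^{-1/\lambda+o(1)}$. We take disjoint copies, covering $(1-\varepsilon)x+O(1)$ vertices, of a fixed strongly balanced graph $H$ with at least $1/\varepsilon$ vertices and $(1-\varepsilon)\lambda\le\rho(H)<\lambda$. If $L\to1$, we do the same with a path, using $np\to\infty$.

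If $L\to\infty$, let $i=\lfloor(1-\varepsilon)L\rfloor$. We embed greedily the $i$-th power of a path on $\lfloor(1-\varepsilon)x\rfloor$ vertices. At each step, we test $\lceil n^{1-\varepsilon/2}\rceil$ unused vertices that were not tested during the previous $i$ steps. They exist because $i=O(\log n)$. The pairs that join them to the last $i$ embedded vertices have not been exposed. Since $p^i\ge n^{-1+\varepsilon-o(1)}$, each step fails with probability at most $\exp(-n^{\varepsilon/3})$. This proves the claim.

Place these graphs on the roots of their classes, and call their union $R$. Then $e(R)=L\nu(J)-O(\varepsilon nL)$. A noisy copy $G$ of $T$ stochastically dominates $G(n,p)$. So, with probability tending to one, some $\pi\in\Aut J$ satisfies $\pi R\subseteq G\setminus J$, and then $d(J\cup R,G)\le d_H(J,G)-e(R)$. In any case, $d(J\cup R,G)\le d_H(J,G)+e(R)$. Finally $\E\,d_H(J,G)\le pM+e(T\setminus J)$, and therefore $\gamma(J\cup R)\ge\Phi-O(\varepsilon nL)$. Since $\beta\ge\kappa$ and $\Phi\ge0$, the lemma follows.
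\end{pf}

The bound on the degrees of $T$ enters only through the next count.

\begin{lemma}\label{count}
For $B\in\cB$, let $J_\pi=\pi B\cap T$. Uniformly in $B$, both $\sum_\pi n^{-\nu(J_\pi)}$ and the number of distinct graphs $J_\pi$ are at most $\ee^{o(n\log n)}$.
\end{lemma}
\begin{pf}{Lemma~\ref{count}}
Let $\Delta$ be the maximum degree of $T$. For each $\pi$, choose a rooted spanning tree in each component of $J_\pi$, and pull this forest back to $B$. A rooted forest of $B$ is described by giving each vertex a parent, or none. As $e(B)\le n^{1+o(1)}$, the number of such forests is at most
\[
\prod_v(1+\deg_Bv)\le(1+2e(B)/n)^n=\ee^{o(n\log n)}.
\]
A forest with $\nu$ roots arises from at most $n^\nu(\Delta+1)^n$ permutations, because its edges must be sent to edges of $T$. This proves the first bound.

For the second, call a component of $J_\pi$ large if it has more than $\sqrt{\log n}$ vertices. The large components are determined by the forest in $B$ and by the restriction of $\pi$ to its large trees. Given the forest, there are at most $n^{n/\sqrt{\log n}}(\Delta+1)^n$ such restrictions. The vertex sets of the other components are determined by a rooted forest of $T$, which can be chosen in at most $(\Delta+1)^n$ ways. Their edges can then be chosen in at most $2^{n\sqrt{\log n}}$ ways.
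\end{pf}

\begin{pf}{Theorem~\ref{thm2}}
We bound the gain with two exponents, slightly above and slightly below $\beta$. Comparing the two bounds will determine the number of edges.

We have $\psi(\beta-x)=\psi(x)$, $\psi(0)=0$, $\psi'(0)=-(1-2p)$ and $\psi''(x)\le4\ee^{2x-\beta}$. Since $\beta\ee^{-\beta/2}\le1$, Taylor's formula gives
\begin{equation}
\psi((1+t)\beta)=\psi(-t\beta)\le t\kappa+2t^2\beta,\qquad|t|\le1/4.\label{taylor}
\end{equation}
Fix $0<t\le1/4$. Split $\pi B\oplus T$ into $D^+=\pi B\setminus T$ and $D^-=T\setminus J_\pi$, and consider the three sums
\[
\sum_\pi n^{-\nu(J_\pi)}\,\ee^{(1\pm t)\beta s_\eta(D^+)-\psi((1\pm t)\beta)|D^+|},\qquad
\sum_{\text{distinct }D^-}\ee^{t^2\beta s_\eta(D^-)-\psi(t^2\beta)|D^-|}.
\]
By (\ref{mgf}) and Lemma~\ref{count}, each has expectation at most $\ee^{o(n\log n)}$. For each sum, take the product over $\eta=\eta_1,\ldots,\eta_N$, and add these products over $B\in\cB$. By (\ref{ball}) and Markov's inequality, the three totals are at most $\ee^{o(Nn\log n)}$ with probability tending to one.

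We keep the terms given by $B=\hG$ and its optimal alignments $\pi_k$, and write $J_k$ and $D_k^\pm$ for the corresponding sets. By Lemma~\ref{local}, $\beta\,\overline{|D_k^\pm|}\le Cn\log n$. With (\ref{taylor}), we get for large $n$
\begin{align*}
(1\pm t)\beta\,\overline{s_{\eta_k}(D_k^+)}&\le\overline{\nu(J_k)}\,\log n\pm t\kappa\,\overline{|D_k^+|}+Ct^2n\log n,\\
\beta\,\overline{s_{\eta_k}(D_k^-)}&\le-\kappa\,\overline{|D_k^-|}+Ct^2n\log n.
\end{align*}
Let $\overline\Phi\le\Phi$ be the average of $L\nu(J_k)-e(T\setminus J_k)$. For each $k$, $|D_k^+|-|D_k^-|=e(\hG)-e(T)$. Adding $1\pm t$ times the second inequality to the first gives
\begin{equation}
(1\pm t)\beta\,\hg(\hG)\le\kappa\overline\Phi\pm t\kappa\big(e(\hG)-e(T)\big)+Ct^2n\log n.\label{twosided}
\end{equation}
By Lemmata~\ref{local} and~\ref{lowerPhi}, $\beta\hg(\hG)\ge\kappa\Phi-o(n\log n)$. We insert this in (\ref{twosided}), divide by $\kappa$, and use both signs:
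\[
(\Phi-\overline\Phi)+t\,\big|e(\hG)-e(T)-\Phi\big|\le Ct^2nL.
\]
Since $t$ is arbitrary, this proves (\ref{edges}). It also shows that some $J_k\subseteq\pi_k\hG$ attains the maximum in (\ref{Phi}) up to $o(nL)$.

Finally, adding the two inequalities (\ref{twosided}) and using Lemma~\ref{local} gives $\beta\gamma^*\le\kappa\Phi+o(n\log n)$. For fixed $p$, Lemmata~\ref{value} and~\ref{lowerPhi} then give $S_p(T)=\kappa\Phi+o(n\log n)$.
\end{pf}

\subsection{The mean and median graphs of an arbitrary noisy sample}\label{sec-thm3}
A standard dyadic pruning supplies the hypothesis (\ref{flat}) for any set of permutations.

\begin{lemma}\label{prune}
Let $\Sigma$ be a nonempty set of permutations. There are a random $\sigma\in\Sigma$ and numbers $h_u\in[0,\log n]$, with $\sum_uh_u\ge\log|\Sigma|-Cn\log\log n$, such that each value of $\sigma(u)$ has conditional probability at most $\ee^{-h_u}$ given $\sigma(1),\ldots,\sigma(u-1)$.
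\end{lemma}
\begin{pf}{Lemma~\ref{prune}}
Arrange $\Sigma$ in the tree of its prefixes. For $u=n,\ldots,1$, sort the current nodes at depth $u-1$ according to the integer $j$ for which their number of children lies in $[2^j,2^{j+1})$. Keep only the permutations below the class $j_u$ that contains the most of them. This does not affect the subtrees of the nodes that are kept. The number of surviving permutations is at least $|\Sigma|(1+\log_2n)^{-n}$, and at most $\prod_u2^{j_u+1}$. We take $h_u=j_u\log2$, and generate $\sigma$ by choosing a uniform child at each step.
\end{pf}

\begin{pf}{Theorem~\ref{thm3}}
Fix $\varepsilon>0$, and then $\delta$ and $\theta$ small in terms of $\varepsilon$. Generate each $\Gk$ from a random mask $\Xi_k$. By Lemma~\ref{regular}, the probability that some graph $A$ has more than $\theta N$ masks that are not regular for it is at most $2^M2^N\ee^{-c_\delta\theta Nn^2}$. This tends to zero, and we fix a sample outside this event.

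Suppose that $\Sigma=\{\sigma:d_H(\sigma A,\hG)\le r\}$ has more than $\exp(\beta r+\varepsilon n\log n)$ elements. Then $r\le Cn\log n$. Take $\sigma$ and $(h_u)$ from Lemma~\ref{prune}, and $R$ from Lemma~\ref{convert}. Let
\[
d_k=d(\hG,\Gk),\qquad z_k=d(A\oplus R,\Gk)-d_k.
\]
For every $k$, we have $|z_k|\le r+e(R)\le Cn\log n$.

Suppose that $\Xi_k$ is regular for $A$, and let $\pi_k$ align $\hG$ optimally with $\Gk$. We apply Lemma~\ref{convert} to the triple $(\Xi_k,\Gk,\pi_k\sigma)$, in which only $\sigma$ is random. Here $X_u\ge h_u$, and $d_H(\pi_k\sigma A,\Gk)\le d_k+r$. Therefore
\[
\E_R\,z_k\le r-\frac1\beta\sum_uh_u+C\sqrt\delta\,n\log n\le-\frac{\varepsilon}{2\beta}\,n\log n.
\]
The law of $R$ is the same for all $k$. For small $\theta$, we get $\E_R\hF_1(A\oplus R)<\hF_1(\hG)$, so $\hG$ is not a median.

If $\Xi_k$ is regular for $A$, then under any alignment each good vertex $u$ contributes at least $(p-C\delta)(u-1)$ disagreements between $A$ and $\Gk$. Hence $d_k\ge d(A,\Gk)-r\ge cn^2$ for these $k$, while $d_k\le M$ for all $k$. For small $\theta$,
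\[
\E_R\hF_2(A\oplus R)-\hF_2(\hG)=\overline{2d_k\,\E_Rz_k+\E_Rz_k^2}\le(-c\varepsilon+C\theta+o(1))\,n^3\log n<0,
\]
so $\hG$ is not a mean either. This contradiction proves (\ref{symm}). For $r=d(A,\hG)$, the set $\Sigma$ contains a coset of $\Aut A$, which gives the last statement of the theorem.
\end{pf}

\end{document}
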